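# False Discovery Rate Control With Label-Blind Groups: A Sharp Threshold in Sparse Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In large-scale two-sample testing, groups and weights are often learned from the data matrix that also yields the *p*-values. The usual justification is that the algorithm never sees the sample labels. We study this justification for $N$ independent Gaussian genes with sparse, symmetric effects of size $O(\sqrt{\log N})$, when the sample size grows faster than every power of $\log N$. Let $J$ be the total Kullback–Leibler divergence of the *p*-values from uniformity, and let $B$ be the entropy of the labels. For effects comparable to, and asymptotically no larger than, the Benjamini–Hochberg detection boundary, there is a sharp transition at $J=B$. If $\limsup J/B<1$, the weighted Benjamini–Hochberg procedure controls the false discovery rate asymptotically, uniformly over all label-blind algorithms. If $\liminf J/B>1$, a label-blind split into two groups drives the false discovery rate to one. The same threshold governs the adaptive two-stage group procedure when the groups and the number of discoveries are large. Without the boundary condition on the effects, we locate the transition up to a power of $\log N$.

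**Keywords:** Benjamini–Hochberg procedure; Blinding; Clustering; Data-driven weights; Phase transition

## 1. INTRODUCTION

The Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg 1995) controls the false discovery rate (FDR) while treating all hypotheses alike. Fixed weights can increase its power (Genovese, Roeder, and Wasserman 2006). Hu, Zhao, and Zhou (2010) derived weights from a partition of the hypotheses, giving the Group Benjamini–Hochberg (GBH) procedure. Later work learned asymptotically optimal weights (Durand 2019) and obtained finite-sample guarantees (Ignatiadis and Huber 2021). In this theory the groups or covariates are fixed, or independent of the null *p*-values.

The largest gain reported by Hu, Zhao, and Zhou lies outside that theory. They clustered genes by *k*-means, using the same 78 tumor samples that produced the *p*-values, and the number of discoveries rose from 12 to 136. Such a step looks harmless because clustering does not use the clinical outcomes. The same reasoning is commonly applied to other unsupervised preprocessing (Hastie, Tibshirani, and Friedman 2009, sec. 7.10.2). However, the nonnull genes themselves carry information about the labels. An algorithm that pools genes can use it to collect the null genes whose noise happens to line up with the labels.

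Several authors have studied parts of this question. Westfall, Kropf, and Finos (2004) and Bourgon, Gentleman, and Huber (2010) justified label-blind statistics computed one gene at a time. Ignatiadis and Roquain (2026) and Sengupta and Janson (2026) designed particular ways to reuse data across hypotheses with valid error control. Closest in spirit, Posch and Proschan (2012) showed that a secondary endpoint can reveal the allocation in a blinded trial, so that sample size adaptation inflates the type I error. Moscovich and Rosset (2022) found that unsupervised preprocessing can bias cross-validation. We know of no result that says when every label-blind algorithm is safe for FDR control.

We answer this question for independent Gaussian genes with sparse, symmetric, moderate effects and a growing sample size. Blinding protects the FDR until the information in the *p*-values reaches the entropy of the labels. At that point the limiting worst-case FDR jumps from its nominal level to one. For a balanced study, the threshold is one bit per sample in total, summed over all genes. Below it, nothing is required of the algorithm: it may be unstable, computationally unbounded, or chosen adversarially.

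Recovery of hidden labels in sparse Gaussian models was studied by Jin, Ke, and Wang (2017), who found the boundary on the scale of powers of $N$. Abrupt transitions at an entropy threshold are known in other planted models (Niles-Weed and Zadik 2020). Showing that the labels cannot be recovered is not enough for our purpose. FDR control requires relative accuracy for very small tail probabilities, at genes that the algorithm selects after seeing the data. Our main technical result provides this for all sets of genes of a fixed size at once.

Section 2 defines the model and the procedures. Section 3 states the threshold and the results on each side of it. Section 4 gives an example and practical consequences, and Section 5 summarizes. All proofs are in the Appendix.

## 2. LABEL-BLIND PROCEDURES

### 2.1 Preliminaries

There are $N$ genes and $n$ samples, of which $np$ are cases. The label vector $y\in\{0,1\}^n$ is uniform over all arrangements with $np$ ones. Its standardized version
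$$u=\frac{y-p\mathbf 1}{\sqrt{np(1-p)}}$$
is uniform on a finite set $\mathcal U$ of unit vectors. The data matrix $X$ has rows
$$X_i=\theta_i u+Z_i,\qquad Z_i\sim \mathrm N(0,I_n),\qquad \theta_i\sim G_i,\qquad i=1,\dots,N, \tag{2.1}$$
where $u$ and all the $\theta_i$ and $Z_i$ are independent.

The laws $G_i$ may differ. They describe the effects conditionally on all side information, such as annotations and baseline expression levels. Genuine group structure is therefore allowed.

Let $H_i=\mathbf 1\{\theta_i\ne0\}$ and $\varepsilon_i=\Pr(H_i=1)$. Write $\varphi$ and $\Phi$ for the standard Normal density and distribution function. The two-sample statistic and its *p*-value are
$$T_i=X_i\cdot u,\qquad P_i=2\{1-\Phi(|T_i|)\}.$$
If a procedure makes $R$ rejections, of which $V$ are false, its false discovery proportion is $\mathrm{FDP}=V/(R\vee1)$. Its FDR is $E[\mathrm{FDP}]$.

### 2.2 Blind Weights and Blind Groups

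A rule is *blind* if it is a measurable function of $X$. It may use the side information and may know every $G_i$, but it is not given $u$ or $\theta$. The case of fixed labels and an algorithm that ignores the order of the samples is included, since the columns can then be shuffled without changing the result.

**Definition 1 (The blind weighted BH procedure).**

1. Compute blind weights $w_i(X)\ge0$ with $\sum_iw_i\le N$.
2. Let $C(r)=\#\{i:P_i\le\alpha w_ir/N\}$, and let $R$ be the largest $r\in\{0,\dots,N\}$ with $C(r)\ge r$.
3. Reject the hypotheses with $P_i\le\alpha w_iR/N$.

The level $\alpha\in(0,1)$ is fixed. Selecting a subset of genes blindly and applying BH to it is a special case. Let $\mathrm{FDR}^{\max}_N$ be the supremum of the FDR over all blind weights.

**Definition 2 (The adaptive GBH procedure with blind groups).**

1. Compute a blind partition of the genes into at most $K$ nonempty groups, of sizes $N_g$.
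2. Estimate the null proportion of group $g$ by $\hat\pi_{g,0}$, and put $\hat\pi_{g,1}=1-\hat\pi_{g,0}$. This step may use the labels.
3. Apply steps 2 and 3 of Definition 1, giving each gene of group $g$ the weight
$$\frac{N\hat\pi_{g,1}}{\hat\pi_{g,0}\sum_hN_h\hat\pi_{h,1}}\in[0,\infty].$$
If every $\hat\pi_{g,1}$ is zero, reject nothing.

Steps 2 and 3 are the procedure of Hu, Zhao, and Zhou (2010). Their two-stage (TST) version uses the level $\alpha'=\alpha/(1+\alpha)$ in step 3. It takes $\hat\pi_{g,1}$ to be the fraction of group $g$ rejected by BH at level $\alpha'$ within that group.

### 2.3 Information in the *p*-Values

Let $d_i$ be the marginal density of $P_i$. The two quantities to be compared are
$$J=\sum_{i=1}^NJ_i,\quad J_i=\int_0^1d_i(t)\log d_i(t)\,dt,\qquad\text{and}\qquad B=\log\binom n{np}. \tag{2.2}$$

We also need to measure how well a partly correct labeling fits the data. For $|\rho|\le1$, define
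$$\ell_{i,\rho}(z)=\int e^{\rho\theta z-\rho^2\theta^2/2}\,G_i(d\theta),\qquad \psi_i(\rho)=E\log\ell_{i,\rho}(T_i). \tag{2.3}$$
Write $\ell_i=\ell_{i,1}$, so that $T_i$ has density $\ell_i\varphi$.

Suppose $G_i$ is symmetric. Then $\psi_i$ is even, and Gibbs' inequality gives $\psi_i(\rho)\le\psi_i(1)=J_i$. Also $\ell_i(z)$ is nondecreasing in $|z|$, so $P_i$ has a concave distribution function.

## 3. ASYMPTOTICS FOR BLIND PROCEDURES

### 3.1 The Threshold

Let $N\to\infty$, with $n$, $p$ and the $G_i$ depending on $N$. Throughout, for constants $p_0>0$ and $A<\infty$, we assume
$$p_0\le p\le1-p_0,\qquad n/(\log N)^k\to\infty\ \text{ for every }k, \tag{3.1}$$
$$G_i\text{ is symmetric},\qquad \max_i\varepsilon_i\to0,\qquad \theta_i^2\le A\log N\ \text{ almost surely}. \tag{3.2}$$

When $\varepsilon_i>0$, let $\Lambda_i=\sqrt{2\log(1/\varepsilon_i)}$. We call the effects *moderate* if, for a constant $a\in(0,1]$ and uniformly in $i$,
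$$a\Lambda_i\le|\theta_i|\le\{1+o(1)\}\Lambda_i\quad\text{whenever }\theta_i\ne0. \tag{3.3}$$
The distribution within this range is arbitrary. In a homogeneous problem, the upper end is the boundary where the power of BH passes from zero to one (Abraham, Castillo, and Roquain 2024). Larger effects can be found without weights.

**Theorem 1.** Under model (2.1) and Conditions (3.1)–(3.3),
$$\lim_{N\to\infty}\mathrm{FDR}^{\max}_N=\begin{cases}\alpha,&\text{if }\limsup J/B<1,\\ 1,&\text{if }\liminf J/B>1.\end{cases}$$
Under (3.1) and (3.2) alone, the limit is $\alpha$ if $J\le n/(\log N)^{11}$, and it is $1$ if $\liminf J/B>1$.

Since $B$ is of order $n$, the second statement locates the transition up to a power of $\log N$ without Condition (3.3).

### 3.2 Below the Threshold

We call the model *subcritical* if (3.1) and (3.2) hold and
$$\text{either (3.3) holds and }\limsup J/B<1,\qquad\text{or}\qquad J\le n/(\log N)^{11}. \tag{3.4}$$

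The first lemma explains why the transition is abrupt. With moderate effects, a labeling whose correlation with the truth stays away from $\pm1$ captures a vanishing share of the information.

**Lemma 1.** Under (3.2) and (3.3), for every $\rho_0<1$ there is a sequence $b_N\to0$ such that $\psi_i(\rho)\le b_N\rho^2J_i$ for all $i$, all $|\rho|\le\rho_0$, and all large $N$.

For a set $S$ of genes, let $\nu_S$ be the posterior law of $u$ given the rows outside $S$. The next lemma says that two draws from this posterior are nearly orthogonal. Its proof sorts labelings by their overlap with the truth, as in the Franz–Parisi approach to planted models (see Bandeira et al. 2022).

**Lemma 2.** Suppose the model is subcritical, fix $k$, and put $\delta_0=(\log N)^{-5}$. For large $N$ and all $S$ with $|S|\le k$,
$$E\big[(\nu_S\otimes\nu_S)\{|v\cdot v'|>\delta_0\}\big]\le e^{-(\log N)^2/4}.$$

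Most projections of a nearly orthogonal family of vectors look Gaussian (Diaconis and Freedman 1984). We need a version with small relative error and a very small exceptional probability. Norms below are taken under the standard Gaussian measure.

**Lemma 3.** Let $\nu$ be a probability measure on a finite set of unit vectors in $\mathbb R^n$. Let $m\ge3$ be an integer and $\delta>0$, and suppose
$$\iint|v\cdot v'|^m\,\nu(dv)\nu(dv')\le\delta^m,\qquad m\sqrt\delta\le1/2.$$
Let $f\ge0$ on $\mathbb R^k$ satisfy $\|f\|_1=1$ and $\|f\|_2\le e^{m/2}$. If $Y$ is a $k\times n$ standard Gaussian matrix, then
$$\Pr\Big\{\Big|\int f(Yv)\,\nu(dv)-1\Big|>16m\sqrt\delta\Big\}\le2e^{-m}.$$

Together, these lemmas show that revealing the whole unlabeled matrix barely changes the joint law of any fixed number of tests.

**Theorem 2.** Suppose the model is subcritical, fix $k$, and put $\eta=(\log N)^{-5/4}$. There is a constant $C_k$ such that, with probability tending to one,
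$$\big|\Pr(H_i=h_i,\ P_i\le t_i\text{ for all }i\in S\mid X)-\Pi\big|\le C_k\big(\eta\Pi+N^{-k-3}\big) \tag{3.5}$$
simultaneously for all $S$ of size $k$, all $h_i\in\{0,1\}$, and all $t_i\in[0,1]$. Here $\Pi=\prod_{i\in S}\Pr(H_i=h_i,P_i\le t_i)$.

Because (3.5) is simultaneous, it applies to genes and thresholds chosen by any blind algorithm. For a partition, let $V_g(t)$ be the number of null *p*-values in group $g$ that are at most $t$.

**Theorem 3.** Suppose the model is subcritical.

(a) $\mathrm{FDR}^{\max}_N\le\alpha+o(1)$.

(b) Fix $K$ and $\kappa>0$, and let $r_N\to\infty$. For any blind partitions into at most $K$ groups, with probability tending to one,
$$V_g(t)\le(1+\kappa)\max(N_gt,\,r_N)\quad\text{for all }g\text{ and }t. \tag{3.6}$$
On this event the adaptive GBH procedure, with any estimators, satisfies
$$\mathrm{FDP}\le(1+\kappa)\Big\{\frac{\alpha}{\min_g\hat\pi_{g,0}}+\frac{Kr_N}{R\vee1}\Big\}. \tag{3.7}$$

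(c) In the setting of (b), the TST GBH procedure satisfies
$$\Pr\{\mathrm{FDP}>\alpha,\ R\ge r_N,\ \min_gN_g\ge r_N\}\to0.$$

Part (a) places no condition on the number of discoveries. For TST GBH, some such condition is needed even with fixed groups: under the global null its FDR is $1-(1-\alpha')^K$.

### 3.3 Above the Threshold

**Theorem 4.** Assume (3.1), (3.2) and $\liminf J/B>1$. There are a constant $c_*>0$ and a blind partition into two groups with the following properties.

(a) With probability tending to one, both groups contain at least $c_*N$ genes.

(b) For BH applied to the first group, and also for TST GBH applied to the partition, $\Pr(R\ge c_*N)\to1$ and $\mathrm{FDP}\to1$ in probability.

Thus parts (a) and (c) of Theorem 3 both fail above the threshold. The partition is found by searching over labelings and uses the laws $G_i$. With more signal, a principal component is enough.

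**Proposition 1.** Assume (3.1), (3.2), $n\le N$, and $\sum_i\theta_i^2/\sqrt{Nn}\to\infty$ in probability. Let $\hat u$ be a leading unit eigenvector of $X^\top X$. Then the conclusions of Theorem 4 hold with first group
$$\{i:|X_i\cdot\hat u|>\Phi^{-1}(1-\alpha/8)+1\}.$$

## 4. APPLICATIONS

### 4.1 The Critical Number of Signals

Let $\varepsilon_i=s/N\to0$ for all $i$, with $s\ge1$, and put $\Lambda=\sqrt{2\log(N/s)}$. Suppose the nonzero effects are $\pm(\Lambda+b)$ for a fixed $b$. For $Z\sim\mathrm N(0,1)$, we have $\Lambda^{-1}\log\ell_i(\Lambda+b+Z)\to(b+Z)_+$. The null component contributes only $O(s)$ to $J$, so dominated convergence gives $J\sim s\Lambda E(b+Z)_+$. The transition therefore occurs at
$$s\sqrt{2\log(N/s)}\;E(b+Z)_+\sim\log\binom n{np}. \tag{4.1}$$

The safe regime allows a diverging number of detectable signals, but fewer than there are samples. For an indication of scale, the breast cancer study analyzed by Hu, Zhao, and Zhou has $N=24{,}184$ and $B=\log\binom{78}{44}\approx51$. With $b=0$, (4.1) gives about 35 signals. This is an asymptotic formula for independent genes, and it does not show that their findings are false.

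### 4.2 Unknown Variances

**Proposition 2.** Theorems 1, 3 and 4 remain true when the procedures use *p*-values from pooled two-sample *t*-tests, with $J$ still defined by (2.2).

The *t*-test is invariant to the location and scale of each row. Gene-specific means and variances can therefore be treated as side information.

### 4.3 Grouping Safely

A standard remedy works on both sides of the threshold for the *p*-values in (2.1), and it uses the labels. Form the residuals $X_i-T_iu$ and compute the groups or weights from them. They are independent of $(\theta_i,T_i)_{i\le N}$, so the finite-sample theory for fixed weights applies conditionally.

Theorem 2 with $k=1$ describes what this discards below the threshold. Given the side information, the unlabeled matrix leaves each gene's chance of being a signal with a small *p*-value essentially unchanged.

## 5. SUMMARY

Under Conditions (3.1)–(3.3), every blind weighting is asymptotically safe when $\limsup J/B<1$, and some blind grouping fails completely when $\liminf J/B>1$. The validity of blind preprocessing thus depends on the total signal relative to the sample size. A check under the global null cannot detect this failure, because $J=0$ there.

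We have not treated correlated genes or the critical window $J/B\to1$, and the exact threshold without (3.3) remains open. Theorem 3 covers *k*-means below the threshold, but we have not determined where that particular algorithm begins to fail.

## APPENDIX: PROOFS

### Preliminary Facts

Throughout, $N$ is large, and positive constants $c$ may change between displays.

*Hypercontractivity.* We use two consequences of Gaussian hypercontractivity (O'Donnell 2014, chaps. 9–11).

- (H1) A polynomial $h$ of degree $d$ in independent standard Normal variables satisfies $\|h\|_m\le(m-1)^{d/2}\|h\|_2$ for $m\ge2$.
- (H2) If $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho\le1$, then $\Pr(Y\in F,Y'\in F)\le\Pr(Y\in F)^{2/(1+\rho)}$ for every measurable $F$.

*Counting labelings.* Let $q(\rho)$ be the fraction of $v\in\mathcal U$ with $u\cdot v=\rho$. It does not depend on $u$, and at most $n+1$ values of $\rho$ occur. The overlap is a centered hypergeometric variable divided by $np(1-p)$. Hoeffding's inequality therefore gives
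$$q(\rho)\le2e^{-cn\rho^2}. \tag{A.1}$$

Two labelings with the same overlap $\rho$, where $|\rho|\ge\rho_0$, are at squared distance at most $8(1-\rho_0)$. They therefore differ in at most $2(1-\rho_0)n$ places. Since $B$ is of order $n$, for each $\gamma>0$ there is $\rho_0<1$ such that
$$q(\rho)\le e^{-(1-\gamma)B}\quad\text{for }|\rho|\ge\rho_0. \tag{A.2}$$

*Truncation.* Let $W_{i,\rho}=\mathbf 1\{|T_i|\le\log N\}\log\ell_{i,\rho}(T_i)$. By (3.2),
$$\Pr(\max_i|T_i|>\log N)\le e^{-(\log N)^2/3}. \tag{A.3}$$
Moreover, uniformly in $\rho$,
$$|W_{i,\rho}|\le(\log N)^2,\qquad\sum_i|EW_{i,\rho}-\psi_i(\rho)|=o(1),\qquad EW_{i,\rho}^2\le3(\log N)^4J_i. \tag{A.4}$$

The first two bounds follow from $1/2\le\ell_{i,\rho}(z)\le e^{z^2/2}$ and Gaussian tails. For the third, use $\ell_i\le2+2(\sqrt{\ell_i}-1)^2$, together with $(\log x)^2\le8(\sqrt x-1)^2$ for $x\ge1/2$. These give
$$EW_{i,\rho}^2\le16\int(\sqrt{\ell_{i,\rho}}-1)^2\varphi+2(\log N)^4\int(\sqrt{\ell_i}-1)^2\varphi.$$
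The second integral is a squared Hellinger distance and is at most $J_i$. The first integral is at most the second by data processing, because $\ell_{i,\rho}\varphi$ is the density of $\rho T_i+\sqrt{1-\rho^2}\,\xi$ for an independent standard Normal $\xi$.

### Proof of Lemma 1

Drop the index $i$. We may assume $\varepsilon>0$ and $0\le\rho\le\rho_0$. Note that $\Lambda\to\infty$ uniformly in $i$. Write $\ell_\rho=1-\varepsilon+\varepsilon f_\rho$ and $f=f_1$, where
$$f_\rho(z)=E\big[\cosh(\rho\mu z)e^{-\rho^2\mu^2/2}\big]$$
and $\mu$ has the law of $|\theta|$ given $\theta\ne0$. Then $\varepsilon f_\rho(z)\le e^{(z^2-\Lambda^2)/2}$ and $|(\log f)'|\le2\Lambda$. Define the even functions
$$g_\rho=\varepsilon f\min(\varepsilon f_\rho,1)\,\varphi,\qquad g=g_1,$$
and let $g^*=\sup g$. We first prove
$$\sup_zg_\rho(z)\le e^{-c\Lambda^2}g^*,\qquad\varepsilon^2\le e^{-c\Lambda^2}g^*. \tag{A.5}$$

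*The range $0\le z\le\Lambda$.* Put
$$e(x)=\max_{0\le t\le\Lambda}\Big(xt-\frac{x^2}2-\frac{t^2}4\Big)=\begin{cases}x^2/2,&0\le x\le\Lambda/2,\\ \Lambda^2/4-(\Lambda-x)^2/2,&x\ge\Lambda/2.\end{cases}$$
The function $x\mapsto e(x\Lambda)/\Lambda^2$ does not depend on $\Lambda$, is continuous, and is strictly increasing on $[0,1]$. By (3.3) and compactness, $e(\rho\mu)\le e(\mu)-c\Lambda^2$. Also,
$$\exp\{e(\mu)\}\le e^{O(\Lambda)}\int_0^\Lambda e^{\mu t-\mu^2/2-t^2/4}\,dt,$$
because the exponent has derivative $O(\Lambda)$. On $[0,\Lambda]$ we have $g=\varepsilon^2f^2\varphi$. Averaging over $\mu$ therefore gives
$$\varepsilon f_\rho(z)\sqrt{\varphi(z)}\le e^{-c\Lambda^2+O(\Lambda)}\int_0^\Lambda\sqrt{g(t)}\,dt\le e^{-c\Lambda^2+O(\Lambda)}\sqrt{g^*}.$$
Taking $\rho=z=0$ proves the second part of (A.5). Since $g_\rho\le\sqrt g\cdot\varepsilon f_\rho\sqrt\varphi$ on this range, the first part holds there too.

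*The range $z>\Lambda$.* For each $\mu$, the ratio of the integrands defining $f_\rho$ and $f$ is at most
$$2\exp\big[-(1-\rho)\mu\{z-(1+\rho)\mu/2\}\big]\le2e^{-c_1\Lambda^2},\qquad c_1=a(1-\rho_0)^2/3.$$
If $\varepsilon f(z)\le e^{c_1\Lambda^2/2}$, it follows that $g_\rho(z)\le2e^{-c_1\Lambda^2/2}g(z)$.

Otherwise $z\ge\sqrt{1+c_1}\,\Lambda$. Put $z'=z-c_1\Lambda/4$. Then $z'$ exceeds every possible $\mu$, and $\varepsilon f(z')\ge1$ by the bound on $(\log f)'$. Since $f\varphi$ is a mixture of unit-variance Normal densities with means below $z'$,
$$g_\rho(z)\le\varepsilon f(z)\varphi(z)\le e^{-(z-z')^2/2}\,\varepsilon f(z')\varphi(z')=e^{-c_1^2\Lambda^2/32}g(z').$$
This proves (A.5).

*A lower bound on $J_i$.* For $|z|>4\Lambda$ we have $g(z)\le\varepsilon^2$, so $g^*$ is attained in $[0,4\Lambda]$. There $\log g$ has Lipschitz constant $O(\Lambda)$. Hence $g\ge e^{-O(\Lambda)}g^*$ on an interval of length one.

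On this interval $f\ge2$, since otherwise $g\le4\varepsilon^2$, contrary to (A.5). Where $f\ge2$,
$$(\sqrt\ell-1)^2\varphi\ge\frac{(\varepsilon f)^2\varphi}{16(1+\varepsilon f)}\ge\frac g{32}.$$
Therefore $J_i\ge e^{-O(\Lambda)}g^*$.

*An upper bound on $\psi$.* Jensen's inequality gives $\int\varphi\log\ell_\rho\le0$. Using $\log(1+x)\le\min(x,1)(1+\log_+x)$, we obtain
$$\psi(\rho)\le\int\varepsilon f\log(1+\varepsilon f_\rho)\,\varphi\le\int g_\rho(z)(1+z^2/2)\,dz.$$
The range $|z|>4\Lambda$ contributes at most $\varepsilon^2$. By (A.5) and the lower bound on $J_i$, both $\psi(\rho)$ and $\varepsilon^2$ are at most $e^{-c\Lambda^2}J_i$.

For $\rho\ge\Lambda^{-2}$, this gives $\psi(\rho)\le\Lambda^4e^{-c\Lambda^2}\rho^2J_i$. For $\rho<\Lambda^{-2}$, let $\mu'$ be an independent copy of $\mu$. Then
$$\psi(\rho)\le\int\ell\,\ell_\rho\,\varphi-1=\varepsilon^2E\{\cosh(\rho\mu\mu')-1\}=O(\varepsilon^2\rho^2\Lambda^4).$$
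Both bounds have the required form. ∎

### Proof of Lemma 2

Let $\Psi=\sum_i\psi_i$. We claim that, for some $c_2>0$ and all attainable $|\rho|>\delta_0$,
$$q(\rho)e^{\Psi(\rho)}\le e^{-c_2n\delta_0^2}. \tag{A.6}$$

If $J\le n/(\log N)^{11}$, then $\Psi\le J=o(n\delta_0^2)$, and (A.1) suffices. Otherwise (3.3) holds and $J\le(1-2\gamma)B$ for some $\gamma>0$. Choose $\rho_0$ as in (A.2). For $|\rho|\ge\rho_0$, the left side of (A.6) is at most $e^{-\gamma B}$. For $|\rho|<\rho_0$, Lemma 1 gives $\Psi(\rho)\le b_Nn\rho^2$, and (A.1) applies. This proves the claim.

Put
$$L(v)=\prod_{i\notin S}\ell_i(X_i\cdot v),\qquad\bar L=|\mathcal U|^{-1}\sum_{v\in\mathcal U}L(v).$$
Then $\nu_S(v)=L(v)/(|\mathcal U|\bar L)$. Since $\bar L$ is the density of the retained rows with respect to pure noise, $\Pr(\bar L<e^{-x})\le e^{-x}$ for every $x$.

Fix $v$ with $u\cdot v=\rho$. Given $u$ and $T=(T_i)$, the variables $X_i\cdot v$ are independent $\mathrm N(\rho T_i,1-\rho^2)$. Hence
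$$E[L(v)\mid u,T]=\prod_{i\notin S}\ell_{i,\rho}(T_i).$$
Let $\mathcal E$ be the event that this product is at most $\exp\{\Psi(\rho)+c_2n\delta_0^2/2\}$ for every attainable $\rho$. It depends only on $T$.

Since $\psi_i\ge-\log2$, we have $\sum_{i\notin S}\psi_i\le\Psi+k\log2$. Also $J\le n$. By (A.3), (A.4) and Bernstein's inequality,
$$\Pr(\mathcal E^c)\le e^{-(\log N)^2/3}+(n+1)\exp\{-cn\delta_0^4/(\log N)^4\}.$$
Taking $x=(\log N)^2$ and using (A.6),
$$E\big[\nu_S\{v:|u\cdot v|>\delta_0\}\big]\le\Pr(\mathcal E^c)+e^{-x}+e^x(n+1)e^{-c_2n\delta_0^2/2}.$$
By (3.1), this is at most $e^{-(\log N)^2/4}$. Given the retained rows, $u$ itself has law $\nu_S$, so the left side equals the expectation in the lemma. ∎

### Proof of Lemma 3

Write $f=1+\sum_{d\ge1}f_d$ for the Hermite decomposition by degree, and put $F_d(Y)=\int f_d(Yv)\,\nu(dv)$. The vectors $Yv$ and $Yv'$ have cross-covariance $(v\cdot v')I$. Therefore the $F_d$ are orthogonal, and
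$$\|F_d\|_2^2=\|f_d\|_2^2\iint(v\cdot v')^d\,\nu(dv)\nu(dv')\le\|f_d\|_2^2\,\delta^{\min(d,m)}.$$

Interpolation gives $\|f\|_{m/(m-1)}\le\|f\|_2^{2/m}\le e$. By Hölder's inequality and (H1),
$$\|f_d\|_2^2=E[ff_d]\le e\,m^{d/2}\|f_d\|_2.$$
A second application of (H1) gives $\|F_d\|_m\le e(m\sqrt\delta)^d$ for $d\le m$. Hence $\|\sum_{d=1}^mF_d\|_m\le2em\sqrt\delta$. By Markov's inequality, this sum exceeds $2e^2m\sqrt\delta$ in absolute value with probability at most $e^{-m}$.

The remaining sum has squared $L^2$ norm at most $e^m\delta^m$. It exceeds $\sqrt\delta$ in absolute value with probability at most $e^m\delta^{m-1}\le e^{-m}$, because $\delta\le1/36$ and $m\ge3$. Finally, $2e^2m+1\le16m$. ∎

### Proof of Theorem 2

Take $m=\lceil(\log N)^{5/4}\rceil$ and $\delta=e\delta_0$, so that $m\sqrt\delta=O(\eta)$. By Lemma 2,
$$E\iint|v\cdot v'|^m\,\nu_S(dv)\nu_S(dv')\le\delta_0^m+e^{-(\log N)^2/4}\le2\delta_0^m.$$
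Thus $\nu_S$ satisfies the hypothesis of Lemma 3 except with probability at most $2e^{-m}$.

Fix $S$, $(h_i)$ and $(t_i)$. Define
$$f_i(z)=\mathbf 1\big[2\{1-\Phi(|z|)\}\le t_i\big]\times\begin{cases}1-\varepsilon_i,&h_i=0,\\ \ell_i(z)-1+\varepsilon_i,&h_i=1.\end{cases}$$
On $\mathbb R^k$, let $f(z)=\prod_{i\in S}f_i(z_i)$ and $\ell(z)=\prod_{i\in S}\ell_i(z_i)$. Bayes' formula expresses the conditional probability in (3.5) as
$$\frac{\int f(X_Sv)\,\nu_S(dv)}{\int\ell(X_Sv)\,\nu_S(dv)}. \tag{A.7}$$
We have $0\le f\le\ell$, $\|f\|_1=\Pi$ and $\|\ell\|_1=1$. For independent $\theta,\theta'\sim G_i$, we also have $\|\ell_i\|_2^2=Ee^{\theta\theta'}\le N^A$.

Condition on the rows outside $S$. Both $\ell$ and $(f+N^{-k-3})/(\Pi+N^{-k-3})$ have $L^2$ norm $N^{O(1)}\le e^{m/2}$, so Lemma 3 applies to each. Outside a set of matrices $X_S$ of Gaussian measure at most $4e^{-m}$, the ratio (A.7) equals $\Pi+O\{\eta(\Pi+N^{-k-3})\}$.

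The true conditional density of $X_S$ with respect to Gaussian measure is the denominator of (A.7). Its $L^2$ norm is at most $N^{Ak/2}$. By the Cauchy–Schwarz inequality, the exceptional set has true probability at most $2N^{Ak/2}e^{-m/2}$, which is smaller than every negative power of $N$.

For each gene and each $h$, choose a grid of $O(N^{k+3})$ thresholds, including 0 and 1, along which $\Pr(H_i=h,P_i\le t)$ has increments at most $N^{-k-3}$. There are polynomially many choices of $S$, $(h_i)$ and grid points, so a union bound covers them all. Monotonicity in the $t_i$ extends the estimate to all thresholds, with additional error $O(N^{-k-3})$. ∎

### Proof of Theorem 3

By a diagonal argument, there are events of probability tending to one on which (3.5) holds eventually for every fixed $k$. Fix $X$ in such an event. This fixes the blind weights and groups.

Let $\Pr^*$ be the conditional law of $(H_i,P_i)_{i\le N}$ given $X$. Let $\Pr^\circ$ be their unconditional product law, with the weights and groups held fixed. All error terms below are uniform in $X$ and in the blind rule.

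*A maximal inequality.* Let $Q$ count the genes in a given set, or the null genes in it, whose *p*-values are at most given thresholds. Put $\bar Q=E^\circ Q$. By (3.5) with $k=1,2$,
$$E^*(Q-\bar Q)^2\le\bar Q+O(\eta)(\bar Q+\bar Q^2)+O(N^{-2}). \tag{A.8}$$

Now let $Q(r)$ be a nondecreasing family of such counts. Suppose $E^\circ Q(r)\le\lambda r$ for all $r\ge r_0\ge1$, where $\lambda\le1$. For $\kappa\in(0,1)$, under either law,
$$\Pr\{Q(r)>(\lambda+\kappa)r\text{ for some }r\in[r_0,N]\}\le M_\kappa/r_0+o(1), \tag{A.9}$$
where $M_\kappa$ depends only on $\kappa$.

To see this, put $x_j=r_0(1+\kappa/3)^j$. By monotonicity, it suffices that $Q(x_j)\le(\lambda+\kappa/3)x_j$ at $O(\log N)$ grid points. By Chebyshev's inequality, each of these fails with probability $O(1/x_j+\eta)$. Summing proves (A.9), since $\eta\log N\to0$.

*Part (a).* Let $V(r)$ count the null genes among those counted by $C(r)$. Then $E^\circ V(r)\le\alpha r$. The function $\bar C(r)=E^\circ C(r)$ is concave, with $\bar C(0)=0$.

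Fix $\kappa\in(0,1)$ and an integer $r_0\ge M_\kappa/\kappa$. By (A.9),
$$E^*[\mathrm{FDP}]\le\alpha+2\kappa+{\Pr}^*(R<r_0)+o(1). \tag{A.10}$$
Put $\zeta=\kappa/r_0$ and fix an integer $r_1\ge2r_0$. Let $R'\le R$ be the largest integer $r\le r_1$ with $C(r)\ge r$.

If $\bar C(r_1)<2r_1$, the laws of the vector $(V(r),C(r))_{r=1}^{r_1}$ under $\Pr^*$ and $\Pr^\circ$ are within $o(1)$ in total variation. Indeed, expand any mixed moment as a sum over tuples of distinct genes. By (3.5), its two values differ by $o(1)$. Under $\Pr^\circ$, the $j$th factorial moment of $C(r_1)$ is at most $(2r_1)^j$. Hence both sequences of laws are tight, and their subsequential limits are determined by the same moments. The vectors are integer-valued, so the claim follows.

We distinguish three cases.

**Case 1: $\bar C(r_1)\ge2r_1$.** By (A.8),
$${\Pr}^*(R<r_0)\le{\Pr}^*\{C(r_1)<r_1\}\le2/r_1+o(1).$$

**Case 2: $(1-\zeta)r_1\le\bar C(r_1)<2r_1$.** Under $\Pr^\circ$, condition on the set of genes counted by $C(r_1)$, and let $k$ be its size. If $k\ge r_1$, then $R'=r_1$, so suppose $k<r_1$.

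The values $NP_i/(\alpha w_i)$ of these genes are independent. By concavity they are stochastically no larger than uniform variables on $[0,r_1]$. Replacing them by uniforms can only increase $\Pr(R'<r_0)$.

The event $R'=j$ requires $C(j)=j$ and $C(r)<r$ for all integers $j<r\le r_1$. For uniforms, given $C(j)=j$, the second requirement says that BH at level $(k-j)/(r_1-j)$ rejects none of the $k-j$ remaining rescaled values. For independent uniforms, BH makes a rejection with probability exactly equal to its level (Simes 1986). Hence $R'=j$ has probability at most $(r_1-k)/(r_1-j)$. Summing over $j<r_0$ gives
$${\Pr}^\circ(R'<r_0)\le\frac{2r_0}{r_1}E^\circ\{r_1-C(r_1)\}_+\le2\kappa+2r_0\sqrt{2/r_1}.$$
By the total variation bound, the same holds for $\Pr^*(R<r_0)$ up to $o(1)$.

**Case 3: $\bar C(r_1)<(1-\zeta)r_1$.** Concavity gives $\bar C(r)\le(1-\zeta)r$ for all $r\ge r_1$. By (A.9), under both laws, $R=R'$ except with probability $M_{\zeta/2}/r_1+o(1)$. Therefore
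$$E^*[\mathrm{FDP}]\le E^\circ[\mathrm{FDP}]+2M_{\zeta/2}/r_1+o(1).$$
Here $E^\circ[\mathrm{FDP}]\le\alpha$, because weighted BH with independent *p*-values and fixed weights summing to at most $N$ controls the FDR (Genovese, Roeder, and Wasserman 2006).

Use (A.10) in the first two cases. Average over $X$, and let $N\to\infty$, then $r_1\to\infty$, and then $\kappa\to0$. This proves (a).

*Part (b).* We may assume $\kappa<1$. Apply (A.9) to $Q(r)=V_g(r/N_g)$ with $\lambda=1$ and $r_0=r_N$. A union bound over the groups, with monotonicity for $r<r_N$, gives (3.6).

The adaptive GBH thresholds are
$$t_g=\frac{\alpha R\,\hat\pi_{g,1}}{\hat\pi_{g,0}\sum_hN_h\hat\pi_{h,1}}.$$
They satisfy $\sum_gN_gt_g\le\alpha R/\min_g\hat\pi_{g,0}$. Summing (3.6) over the groups gives (3.7).

*Part (c).* Apply (b) with $\sqrt{r_N}$ in place of $r_N$ and with $\kappa<\alpha$. Let $s_g$ be the number of signals in group $g$. By (3.5) with $k=1$ and Markov's inequality, $s_g/N_g\to0$ in probability.

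Since $\alpha'<1/2$, the number $R_g$ of first-stage rejections in group $g$ satisfies
$$R_g\le s_g+V_g(\alpha'R_g/N_g)\le s_g+(1+\kappa)(R_g/2+\sqrt{r_N}).$$
Hence $\min_g\hat\pi_{g,0}\ge1-o_P(1)$ on the event $\min_gN_g\ge r_N$. If also $R\ge r_N$, then (3.7) at level $\alpha'$ gives $\mathrm{FDP}\le(1+\kappa)\alpha'+o_P(1)$. Since $(1+\kappa)\alpha'<\alpha$, the result follows. ∎

### Proof of Theorem 4

Set aside the $\lfloor\beta N\rfloor$ genes with the smallest $J_i$, and call this set $S_0$. For small enough constants $\beta,\gamma>0$,
$$J'=\sum_{i\notin S_0}J_i\ge(1-\beta)J\ge(1+\gamma)B.$$
Let $\hat u$ maximize $L(v)=\prod_{i\notin S_0}\ell_i(X_i\cdot v)$ over $\mathcal U$. Choose $\tau>0$ with $(1-5\tau)(1+\gamma)>1$.

By (A.3), (A.4) and Chebyshev's inequality, the event
$$\mathcal E=\{(1-\tau)J'\le\log L(u)\le(1+\tau)J'\}$$
has probability tending to one. The set $\{z:\prod_{i\notin S_0}\ell_i(z_i)\ge e^{(1-\tau)J'}\}$ is symmetric. By Markov's inequality, its Gaussian measure is at most $e^{-(1-\tau)J'}$.

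Fix $v$ with $|u\cdot v|\le\tau$. Given $u$, the likelihood ratio against pure noise is $L(u)$. Changing measure and applying (H2) gives
$$\Pr\{\mathcal E,\ L(v)\ge L(u)\mid u\}\le e^{(1+\tau)J'}\,e^{-2(1-\tau)J'/(1+\tau)}\le e^{-(1-5\tau)J'}.$$
There are at most $e^B$ such $v$. Therefore $|\hat u\cdot u|>\tau$ with probability tending to one.

Put $z_\alpha=\Phi^{-1}(1-\alpha/8)$ and take the first group to be
$$I_1=\{i\in S_0:|X_i\cdot\hat u|>(z_\alpha+2)/\tau\}.$$
This rule is blind. Given $u$, $\hat u$ and $\theta$, the pairs $(X_i\cdot\hat u,T_i)$ for null $i\in S_0$ are independent standard bivariate Normal, with correlation $\hat u\cdot u$. When $|\hat u\cdot u|>\tau$, each null member of $I_1$ has $|T_i|\ge z_\alpha$ with probability at least $2\Phi(2)-1>0.95$.

There are $o_P(N)$ signals in total. By the law of large numbers, $|I_1|/N$ converges in probability to a constant in $(0,1)$, which proves (a). Also, with probability tending to one, at least two thirds of $I_1$ have $P_i\le\alpha/4$.

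Since $\alpha/4\le2\alpha'/3$, BH within $I_1$ then makes at least $2|I_1|/3$ rejections, at level $\alpha$ or $\alpha'$.

TST GBH retains all its first-stage rejections. Indeed, at $r=\sum_gR_g$ its threshold in group $g$ is $\alpha'R_g/(N_g-R_g)\ge\alpha'R_g/N_g$, so $C(r)\ge r$.

Both procedures therefore make at least $c_*N$ rejections with probability tending to one. Only $o_P(N)$ of these can be true, which proves (b). ∎

### Proof of Theorem 1

Equal weights give FDR $\alpha N^{-1}\sum_i(1-\varepsilon_i)\to\alpha$. With Theorem 3(a), this gives the limit $\alpha$ in both subcritical cases. BH within $I_1$ is the blind weighted procedure with $w_i=N\mathbf 1\{i\in I_1\}/(|I_1|\vee1)$. Theorem 4 therefore gives the limit 1. ∎

### Proof of Proposition 1

Write $X=\theta u^\top+Z$. Then
$$X^\top X-NI=\|\theta\|^2uu^\top+(u\theta^\top Z+Z^\top\theta u^\top)+(Z^\top Z-NI).$$
The second term has operator norm $O_P(\|\theta\|\sqrt n)$. Since $n\le N$, the third has norm $O_P(\sqrt{Nn})$ (Vershynin 2018, sec. 4.6). Both are $o_P(\|\theta\|^2)$. After a choice of sign, $\|\hat u-u\|\to0$ in probability.

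It follows that $\|Z(\hat u-u)\|^2=o_P(N)$. Since there are $o_P(N)$ signals, all but $o_P(N)$ genes satisfy $|X_i\cdot\hat u-T_i|\le1$. Both groups therefore contain a positive fraction of the genes, and all but $o_P(N)$ members of the first have $P_i\le\alpha/4$. The last three paragraphs of the proof of Theorem 4 now apply. ∎

### Proof of Proposition 2

The pooled variance estimates are $1+O_P(\sqrt{\log N/n})$ uniformly in $i$, and $\max_i|T_i|=O_P(\sqrt{\log N})$. The ratio of the $t_{n-2}$ tail to the Normal tail tends to one uniformly for arguments of order $o(n^{1/4})$. By (3.1), there is a sequence $e_N\to0$ such that, with probability tending to one, every *t*-test *p*-value lies between $e^{-e_N}P_i$ and $e^{e_N}P_i$.

Each count in the proof of Theorem 3 is then sandwiched between the original counts at $re^{-e_N}$ and $re^{e_N}$. This preserves (A.9), after changing $M_\kappa$, and it preserves Case 1.

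In Cases 2 and 3, concavity and (3.5) give
$$E^*\{C(re^{e_N})-C(re^{-e_N})\}=o(1)\quad\text{for }r\le r_1.$$
Thus the counts at $r=1,\dots,r_1$ are unchanged with probability tending to one, and the rest of that proof applies.

The proof of Theorem 4 is unaffected, because $\alpha/4<2\alpha'/3$ strictly. Theorem 1 follows as before, since the null *t*-test *p*-values are independent and exactly uniform. ∎
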